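# An Exact Width Threshold for Removing the 1/N Error of One-Step Gradient Descent by Mean Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with $n$ inputs and $m$ outputs, one step of gradient descent sees its $N$ prompt examples through $mn$ averages. On noiseless Gaussian data its generalization error is of order $1/N$. Least squares uses $M_*=mn+n(n+1)/2$ averages and makes no error. This work shows that $M_*$ is the exact threshold for removing the $1/N$ term when tasks range over an open set. If a fixed, query-independent, locally Lipschitz feature map with at most exponentially growing derivative has fewer than $M_*$ components, then every measurable function of its average has error at least $c/N$ for large $N$. For $n\ge2$, the threshold persists under small label noise and for features that depend on $N$, provided the features and the readout obey fixed Lipschitz bounds. These constants $c$ are not explicit. For one output, noiseless tasks uniform on a ball, and $n\le M\le M_*$ quadratic features, the best limiting coefficient of $1/N$ lies between $n-1-2M/n$ and $n+3-2M/n$ times the task variance.

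## 1. Introduction

A layer of linear attention can carry out a step of gradient descent on the examples in its prompt [1]. Motivated by this, Duraisamy [2] computed the finite sample error of one such step and separated its systematic and noise components. With initial weights $W_0$, true weights $W$, step size $\eta$ and no noise,
$$\mathbb E[\ell]=\|W-W_0\|_F^2\left((1-\eta)^2+\eta^2\frac{n+1}{N}\right).\tag{1.1}$$
The best step size leaves the factor $(n+1)/(N+n+1)$, while least squares has no systematic error once $N\ge n$. Both methods average a fixed list of features over the prompt and then process the averages. We ask how far (1.1) can be improved by choosing other features and other processing.

The setting is the following. The task $W$ is uniform on a nonempty bounded open set $\Omega\subset\mathbb R^{m\times n}$. The prompt consists of $x_i\sim\mathcal N(0,I_n)$ and $y_i=Wx_i+\sigma z_i$, with $z_i\sim\mathcal N(0,I_m)$ and all draws independent. A *pooled predictor of width $M$* computes
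$$s\triangleq\frac1N\sum_{i=1}^N\phi(x_i,y_i)\in\mathbb R^M$$
and returns $f(s,\hat x)$ at a fresh standard normal query $\hat x$. Except in Section 3 we take $\sigma=0$, so that $\ell\triangleq\|f(s,\hat x)-W\hat x\|^2$ is purely systematic.

The map $\phi:\mathbb R^{n+m}\to\mathbb R^M$ does not depend on the query. We call it *$\Lambda$-regular* if it is locally Lipschitz and $\|D\phi(v)\|\le e^{\Lambda(1+\|v\|)}$ almost everywhere, and *regular* if this holds for some $\Lambda$. Polynomials and ReLU networks of any size are regular. Deep Sets [3], conditional neural processes [4] and a layer of kernelized linear attention [5] are all pooled predictors. In the last case $M$ is the size of the state.

One gradient step is known to be optimal for a layer of linear self-attention [6], and, with a learned initialization, for a linear transformer block [7]. These results fix the algebraic form of the features and of the readout. Width lower bounds for Deep Sets [8] concern the representation of all continuous set functions. Memory lower bounds for regression [9, 10, 11] count bits up to constant factors and apply to streaming algorithms, which can converge exponentially fast with linear memory [12]. To our knowledge, the width needed to improve the rate in (1.1) has not been determined before.

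Section 2 shows that, for fixed regular features and arbitrary readouts, this width is exactly
$$M_*\triangleq mn+\frac{n(n+1)}2 .$$
For $m=1$ it also finds how many functions of the task can be learned at a faster rate with a smaller width. Section 3 treats small noise and uniformly Lipschitz networks that vary with $N$. Section 4 gives explicit constants for quadratic features. Section 5 discusses related ideas, and the Appendix collects four tools.

## 2. Expected Generalization Error

Let $\kappa(j)\triangleq nj-j(j-1)/2$. This function is increasing on $\{0,\dots,n\}$, and $M_*=mn+\kappa(n)$.

**Theorem 2.1 (Width Threshold).** *Let $\sigma=0$ and $1\le r\le mn$. Let $\theta:\Omega\to\mathbb R^r$ be $C^1$ with derivative of rank $r$ everywhere. Suppose that $\phi$ is regular and*
$$M<r+\kappa(\lceil r/m\rceil).\tag{2.1}$$
*Then there is $c=c(\phi,\theta,\Omega)>0$ such that, for every $N\ge1/c$ and every Borel map $F$,*
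$$P\left(\|F(s)-\theta(W)\|\ge c/\sqrt N\right)\ge c.$$
*In particular, if $M<M_*$, then every Borel predictor $f$ has $\mathbb E[\ell]\ge c^3/N$ for all $N\ge1/c$.*

*Note:* The threshold $M_*$ is attained. The features $(xx^T,yx^T)$ have $M_*$ distinct entries and determine $W$ almost surely when $N\ge n$. For the example $n=40$, $m=1$ of [2], width $860$ gives zero error, while every regular feature map of width $859$ leaves an error of at least order $1/N$.

For $m=1$, condition (2.1) reads $M<r(2n+3-r)/2$, and it is sharp for every $r$. Write $W=w^T$, $\hat\Sigma\triangleq\frac1N\sum_i x_ix_i^T$ and $R\triangleq\hat\Sigma-I$. Pool $y^2$, $yx$ and the first $r-1$ rows of $xx^T$. These have exactly $r(2n+3-r)/2$ distinct entries, and from their averages one can compute
$$2w^T\hat\Sigma w-\|\hat\Sigma w\|^2=\|w\|^2-\|Rw\|^2,\qquad (2\hat\Sigma w-\hat\Sigma^2w)_a=w_a-(R^2w)_a\quad(a<r).$$
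Thus $\theta(w)=(\|w\|^2,w_1,\dots,w_{r-1})$ is estimated with mean squared error $O(N^{-2})$. Its derivative has rank $r$ outside a proper subspace.

**Proof.** For a given task, $s$ lies in a linear subspace and fluctuates within it. We first bound the number of exact equations on $W$ that this subspace can supply. We then show that the fluctuations hide the remaining directions.

**Step 1: the subspace.** Subtracting a constant, assume $\phi(0)=0$. The functions
$$\mu(W)\triangleq\mathbb E_x[\phi(x,Wx)],\qquad \Gamma(W)\triangleq\mathbb E_x[\phi(x,Wx)\phi(x,Wx)^T]$$
are locally Lipschitz. Let $d$ be the largest rank of $\Gamma$ on $\Omega$. Reorder the features as $\phi=(\phi',\phi'')$, with $\phi'\in\mathbb R^d$, so that $\mathbb E_x[\phi'\phi'^T]$ is invertible on a closed ball $\bar U\subset\Omega$. Split $\mu$ and $s$ in the same way. By maximality of $d$ and continuity,
$$\phi''(x,Wx)=T(W)\,\phi'(x,Wx)\qquad\text{for all }x\in\mathbb R^n,\ W\in U,\tag{2.2}$$
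where $T\triangleq\mathbb E_x[\phi''\phi'^T]\,\mathbb E_x[\phi'\phi'^T]^{-1}$ is Lipschitz on $U$. Hence $s=(s',T(W)s')$ whenever $W\in U$.

The covariance of $\phi'(x,Wx)$ is also invertible. Indeed, a linear combination of these features that is constant in $x$ must vanish, because it vanishes at $x=0$.

**Step 2: counting equations.** For $u\in\mathbb R^d$ put $g_u(W)\triangleq T(W)u$. We claim that for almost every $W\in U$,
$$\operatorname{rank}Dg_u(W)<r\qquad\text{for all }u.\tag{2.3}$$

For $x\ne0$ the linear map $W\mapsto Wx$ is onto. By the theorems of Rademacher and Fubini, for almost every $W$ the map $T$ is differentiable at $W$ and $\phi$ is differentiable at $(x,Wx)$ for almost every $x$. Fix such a $W$. Differentiating component $a$ of (2.2) with respect to $W_{\alpha l}$ gives
$$x_l\,h_{a\alpha}(x)=\big((\partial_{\alpha l}T)\,\phi'(x,Wx)\big)_a,\qquad h_{a\alpha}(x)\triangleq\big(\partial_{y_\alpha}\phi''-T\,\partial_{y_\alpha}\phi'\big)_a(x,Wx).\tag{2.4}$$

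Identify functions of $x$ that agree almost everywhere. Let $H$ be the span of the $h_{a\alpha}$, and let $\mathcal V$ be the $d$-dimensional span of the components of $\phi'(x,Wx)$. By (2.4), $x_lH\subset\mathcal V$ for every $l$. With $j\triangleq\min(\dim H,n)$, Lemma 6.1 gives $d\ge\kappa(j)$.

Let $\lambda_u$ be the linear functional on $\mathcal V$ that sends $\phi'_i$ to $u_i$. By (2.4),
$$\partial_{\alpha l}(g_u)_a=\lambda_u(x_lh_{a\alpha}).$$
So the gradient of each $(g_u)_a$ is an $m\times n$ matrix whose rows lie in the space $\{(\lambda_u(x_lh))_{l\le n}:h\in H\}$, of dimension at most $j$. Since $g_u$ has $M-d$ components,
$$\operatorname{rank}Dg_u(W)\le\min(mj,\ M-d).$$
A rank of at least $r$ would force $j\ge\lceil r/m\rceil$ and $M\ge r+\kappa(j)$, contrary to (2.1). This proves (2.3).

**Step 3: an unconstrained direction.** Let $k<r$ be the largest rank of $Dg_u(W)$ that occurs on a set of pairs $(W,u)$ of positive measure. Choose $k$ components of $g_u$ such that the wedge product $\omega(W,u)$ of their differentials in $W$ is not almost everywhere zero. If $k=0$, take $\omega=1$. If $d=0$, omit $u$ and $\zeta$ in what follows.

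The form $\omega$ is a polynomial in $u$ with bounded measurable coefficients. It may vanish at $u=\mu'(W)$, so we expand around that point:
$$\omega\big(W,\ \mu'(W)+\zeta/\sqrt N\big)=N^{-p/2}\big(\omega_p(W,\zeta)+O(N^{-1/2})\big).\tag{2.5}$$
Here $\omega_p$ is the lowest-degree homogeneous part that is not almost everywhere zero. The remainder is essentially uniform for $W\in U$ and bounded $\zeta$.

A nonzero $k$-form cannot have zero wedge product with each of $r>k$ independent 1-forms: in a basis containing them, each of its monomials would have to contain all $r$. Hence there are an index $a$ and a set $I$ of $k+1$ coordinates for which the coefficient $[\omega_p\wedge d\theta_a]_I$ is not almost everywhere zero. Choose a smooth function $\beta$ with compact support $\mathcal K\subset U\times\mathbb R^d$ such that
$$c_0\triangleq\iint\beta\,[\omega_p\wedge d\theta_a]_I\,dW\,d\zeta\ne0 .$$
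None of these choices involves $N$ or $F$.

**Step 4: an identity for every readout.** Put
$$\zeta\triangleq\sqrt N(u-\mu'(W)),\qquad \chi_u(W)\triangleq\beta(W,\zeta),\qquad \varepsilon\triangleq\sqrt N\big(\theta_a(W)-F_a(u,g_u(W))\big).$$
For almost every $u$, the map $g_u$ has rank at most $k$ almost everywhere, so Lemma 6.2 applies. We use it twice:

- with $\Psi=\exp(-\mathrm i\sqrt NF_a(u,\cdot))$ and test function $\chi_u\exp(\mathrm i\sqrt N\theta_a)$;
- with $\Psi=1$ and test function $\chi_u$.

Subtracting the two identities yields
$$\int(e^{\mathrm i\varepsilon}-1)\Big[\omega\wedge\big(d\chi_u+\mathrm i\sqrt N\chi_u\,d\theta_a\big)\Big]_I\,dW=-\mathrm i\sqrt N\int\chi_u\,[\omega\wedge d\theta_a]_I\,dW .$$
Integrate over $u$ and change variables from $u$ to $\zeta$. Both integrands vanish off $\mathcal K$, and $\|d\chi_u\|\le C\sqrt N$ because $\mu'$ is Lipschitz. Dividing by $N^{(1-p)/2}$ and using (2.5),
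$$|c_0|-CN^{-1/2}\le C\iint_{\mathcal K}\min(|\varepsilon|,2)\,dW\,d\zeta ,$$
where $C$ is independent of $N$ and $F$. So there is $c_1>0$ such that, for all large $N$ and all $F$, the set $\{|\varepsilon|\ge c_1\}\cap\mathcal K$ has Lebesgue measure at least $c_1$.

**Step 5: from measure to probability.** By Lemma 6.3, for each $W\in U$ the vector $\zeta_N\triangleq\sqrt N(s'-\mu'(W))$ converges in total variation to a nondegenerate Gaussian. By dominated convergence, the law of $(W,\zeta_N)$ restricted to $\{W\in U\}$ converges in total variation to a measure with a continuous positive density. That density is bounded below on $\mathcal K$. Since $s=(s',g_{s'}(W))$, Step 4 gives the stated probability bound, uniformly in $F$.

For the last assertion take $\theta(W)=W$. Let $F(s)\triangleq\mathbb E_{\hat x}[f(s,\hat x)\hat x^T]$ when $f(s,\cdot)$ is square integrable, and $F(s)\triangleq0$ otherwise. Bessel's inequality gives
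$$\mathbb E_{\hat x}[\ell]\ge\|F(s)-W\|_F^2,\tag{2.6}$$
and the assertion follows. ∎

## 3. Bounds for Lipschitz Networks

A trained network may use different features for each prompt length, and its labels may be slightly noisy. The threshold is unchanged if the Lipschitz constants stay bounded.

**Theorem 3.1 (Uniform Bound).** *Let $n\ge2$, $M<M_*$ and $\Lambda>0$. There is $c=c(n,m,\Lambda,\Omega)>0$ such that*
$$P\left(\|F(s)-W\|_F\ge c/\sqrt N\right)\ge c$$
*for every $N\ge1/c$, every $0\le\sigma\le c$, every $\Lambda$-regular $\phi$ of width $M$, and every $\Lambda$-Lipschitz $F:\mathbb R^M\to\mathbb R^{m\times n}$.*

*Note:* The excess error of the prediction $F(s)\hat x$ is therefore at least $c^3/N$, however small $\sigma$ is. For least squares it is $\sigma^2mn/(N-n-1)$. At width $M_*$ the conclusion fails for large $\Lambda$, because the readout $(A,B)\mapsto BA^{-1}$ has a Lipschitz extension from a neighborhood of $\{I\}\times\bar\Omega$.

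**Proof.** Suppose otherwise. Then there are $N_j\to\infty$, $\sigma_j\to0$ and admissible $\phi_j,F_j$ such that $\sqrt{N_j}(F_j(s)-W)\to0$ in probability. Translating both maps, assume $\phi_j(0)=0$. Along a subsequence, $\phi_j$ converges locally uniformly to a $\Lambda$-regular map $\phi$.

Apply Steps 1 and 2 above to $\phi$ with $r=mn$, and let $L_W\triangleq\{(u,T(W)u):u\in\mathbb R^d\}$. Differentiating $\mu''=T\mu'$ gives
$$D\mu''-T\,D\mu'=Dg_u(W)\big|_{u=\mu'(W)} .$$
By (2.3), for almost every $W\in U$ this map has a kernel, so
$$D\mu(W)\Delta\in L_W\quad\text{for some }\Delta\ne0.\tag{3.1}$$

Define $\mu_j(W)\triangleq\mathbb E_{x,z}[\phi_j(x,Wx+\sigma_jz)]$ and
$$G_j(W,\xi)\triangleq\sqrt{N_j}\Big(F_j\big(\mu_j(W)+\xi/\sqrt{N_j}\big)-W\Big),$$
which is $\Lambda$-Lipschitz in $\xi$. We compute its limit in two ways.

**Fluctuations of the prompt.** Let $\xi_j\triangleq\sqrt{N_j}(s-\mu_j(W))$. For fixed $W\in U$, we have $\phi_j(x,Wx+\sigma_jz)\to\phi(x,Wx)$ in $L^2$. Hence $\xi_j$ converges in law to a Gaussian with support $L_W$. Along a subsequence, for almost every $W$, $G_j(W,\xi_j)\to0$ in conditional probability.

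Every ball centered in $L_W$ has positive limiting probability. The Lipschitz bound therefore gives, for almost every $W\in U$,
$$G_j(W,\xi)\to0\qquad\text{for all }\xi\in L_W.\tag{3.2}$$

**Changes of the task.** Fix $\Delta$ and put $\delta_j(W)\triangleq\sqrt{N_j}\big(\mu_j(W+\Delta/\sqrt{N_j})-\mu_j(W)\big)$. Lemma 6.4, applied to $\mathbb E_z[\phi_j(x,y+\sigma_jz)]-\phi(x,y)$, shows that $D\mu_j\to D\mu$ in $L^2(\Omega)$. By continuity of translations, $\delta_j\to(D\mu)\Delta$ in $L^2(U)$.

By definition,
$$G_j(W,\delta_j(W))=\Delta+G_j\big(W+\Delta/\sqrt{N_j},\,0\big).$$
The last term tends to zero in measure on $U$, by (3.2) with $\xi=0$. Thus $G_j(W,D\mu(W)\Delta)\to\Delta$ in measure.

Along a diagonal subsequence, this convergence holds for almost every $W$ and all rational $\Delta$. By the Lipschitz bound it then holds for all $\Delta$. For the direction in (3.1), this contradicts (3.2). ∎

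## 4. Results for Quadratic Features

With linear key and value maps, linear attention pools quadratic forms in $(x,y)$. For such features the constant can be made explicit, still with an arbitrary readout.

**Theorem 4.1 (Linear Trade-off).** *Let $m=1$ and $\sigma=0$. Let $w$ be uniform on a ball centered at $w_0$, and put $\tau^2\triangleq\mathbb E\|w-w_0\|^2$. If $\phi$ consists of $M$ fixed quadratic forms in $(x,y)$, then every sequence of Borel predictors satisfies*
$$\liminf_{N\to\infty}N\,\mathbb E[\ell]\ge\left(n-1-\frac{2M}n\right)\tau^2 .$$
*For each $n\le M\le M_*$, there are $M$ quadratic forms and a polynomial predictor with*
$$\lim_{N\to\infty}N\,\mathbb E[\ell]=\left(n+3-\frac{2M}n\right)\tau^2 .$$

*Note:* The second formula starts from the coefficient $n+1$ of (1.1) at $M=n$ and reaches zero at $M=M_*$. For large $n$, halving the coefficient of one gradient step takes $n^2/4+O(n)$ quadratic features.

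**Proof.** Replacing $y$ by $y-w_0^Tx$ preserves quadratic forms, so assume $w_0=0$. We use the identity $\mathbb E[\operatorname{Tr}(AR)^2]=2\|A\|_F^2/N$ for symmetric $A$.

**Upper bound.** Let $\Pi$ be the orthogonal projection onto any $(M-n)$-dimensional space of symmetric matrices. Pool $yx$ and $\Pi(xx^T)$, and predict with $\hat w\triangleq(I-\Pi(R))\hat\Sigma w$. Then
$$\hat w-w=(R-\Pi(R))w-\Pi(R)Rw .$$
The second term has $L^2$ norm $O(1/N)$. The first has mean square
$$\frac{\tau^2}{n}\,\mathbb E\|R-\Pi(R)\|_F^2=\frac{2\tau^2(M_*-M)}{nN},$$
which gives the stated limit.

**Lower bound.** By (2.6) and projection onto the ball, it suffices to bound $\mathbb E\|F_N(s)-w\|^2$ for bounded $F_N$. The statistic $s$ is a linear function of
$$S\triangleq\begin{pmatrix}\hat\Sigma&\hat\Sigma w\\ w^T\hat\Sigma&w^T\hat\Sigma w\end{pmatrix}.$$
Its kernel $K$ in the symmetric $(n+1)\times(n+1)$ matrices has dimension at least $M_*+1-M$. Write
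$$B=\begin{pmatrix}A&a\\a^T&\alpha\end{pmatrix},\qquad q_B(w)\triangleq w^TAw-2a^Tw+\alpha .$$
Suppose $B\in K$ and $q_B(w)=0$. Moving $(\hat\Sigma,w)$ with velocity $(A,\ \hat\Sigma^{-1}(a-Aw))$ moves $S$ with velocity $B$, and so leaves $s$ unchanged.

Take smooth maps $B_1(w),\dots,B_n(w)$ into $K$, compactly supported in the open ball, with $q_{B_j(w)}(w)=0$. Let $V_j$ be the corresponding velocity fields, and let $\rho$ be the joint density of $(\hat\Sigma,w)$. The Wishart density gives
$$D_j\triangleq\frac{\operatorname{div}(\rho V_j)}\rho=\frac12\operatorname{Tr}\Big[A_j\big((N-n-1)\hat\Sigma^{-1}-NI\big)\Big]+\operatorname{div}_w\big[\hat\Sigma^{-1}(a_j-A_jw)\big].$$
Every fixed moment of $\hat\Sigma^{-1}$ stays bounded as $N\to\infty$. Hence $D_j=-\frac N2\operatorname{Tr}(A_jR)+O(1)$ in $L^2$, and $\mathbb E[D_j^2]/N\to\frac12\mathbb E\|A_j\|_F^2$.

For large $N$, integration by parts has no boundary terms. It gives $\mathbb E[\Psi(s)D_j]=0$ for smooth compactly supported $\Psi$, and hence for bounded Borel $\Psi$. It also gives $\mathbb E[w_jD_j]\to\mathbb E[(A_jw-a_j)_j]$. Applying Cauchy–Schwarz to $\sum_j\mathbb E[(w-F_N(s))_jD_j]$,
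$$\liminf_{N\to\infty}N\,\mathbb E\|F_N(s)-w\|^2\ge\frac{2\big(\mathbb E\sum_j(A_jw-a_j)_j\big)^2}{\mathbb E\sum_j\|A_j\|_F^2}.\tag{4.1}$$
A positive numerator over a zero denominator is read as $+\infty$, and $0/0$ as $0$.

It remains to choose the $B_j$. Let $K_0\triangleq\{B\in K:A=0\}$.

*Case $\dim K_0\ge2$.* Take independent $B',B''\in K_0$ and put $B(w)\triangleq q_{B''}(w)B'-q_{B'}(w)B''$. Then $q_{B(w)}(w)=0$, and $B(w)\ne0$ almost everywhere. Together with $A=0$, this forces its block $a(w)$ to be nonzero almost everywhere. Choose $B_j=\psi(w)\,a(w)_j\,B(w)$ with a nonzero smooth cutoff $\psi\ge0$. The right side of (4.1) is then infinite.

*Case $\dim K_0\le1$.* Let $K_1$ be a complement of $K_0$ in $K$. It has dimension at least $M_*-M$, and $\|A\|_F$ is a Euclidean norm on it. Define $J_w:K_1\to\mathbb R^n$ by $J_wB\triangleq Aw$. Let $P_w$ be the orthogonal projection onto
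$$\{B\in K_1:\ q_B(w)=q_B(-w)=0\}.$$
This projection has corank at most two, is even in $w$, and is smooth outside a symmetric algebraic null set.

Choose $B_j=\psi(w)P_wJ_w^*e_j$, where $0\le\psi\le1$ is an even smooth cutoff avoiding that set. Each $B_j$ is odd in $w$, so $\mathbb E[a_j]=0$. With $t(w)\triangleq\operatorname{Tr}(J_wP_wJ_w^*)$, the right side of (4.1) equals $2(\mathbb E[\psi t])^2/\mathbb E[\psi^2t]$. This tends to $2\mathbb E[t]$ as $\psi\uparrow1$.

Finally, $\|J_w\|\le\|w\|$ and $\mathbb E\operatorname{Tr}(J_w^*J_w)=\tau^2\dim K_1/n$. Therefore
$$2\,\mathbb E[t]\ge2\tau^2\left(\frac{M_*-M}n-2\right)=\left(n-1-\frac{2M}n\right)\tau^2 .\qquad∎$$

## 5. Connections to existing work & Conclusions

The two methods compared in [2] lie at the ends of a range of widths. Between them, quadratic features lower the coefficient of the systematic error linearly, up to an additive constant. No fixed regular feature map improves its order until the width reaches that of the normal equations.

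With Gaussian label noise of known variance, $M_*$ is the dimension of the natural sufficient statistic, and the minimal dimension of smooth sufficient statistics is a classical subject [13]. That theory needs a dominated family. Noiseless tasks have mutually singular laws, and Theorem 2.1 concerns the rate of estimation without any requirement of sufficiency.

Several ingredients have earlier sources. Bounding the number of smooth real messages by a Jacobian rank goes back to Abelson [14]. Step 2 was suggested by Green's hyperplane restriction theorem for polynomials [15], and Lemma 6.1 is a leading-monomial count in the tradition of Macaulay [16]. Step 4 and inequality (4.1) adapt the van Trees argument [17] to directions that preserve the observed statistic. Lemma 6.2 rests on the null Lagrangian property of Jacobian minors [18], and Lemma 6.4 is an elementary form of velocity averaging [19].

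Simple examples with $m=1$ show the role of the hypotheses.

- **Query independence.** If $\phi$ may depend on $\hat x$, as in softmax attention, the $2n$ averages $\hat\Sigma w$ and $\hat\Sigma\hat x$ give the prediction $\hat x^T(2\hat\Sigma-\hat\Sigma^2)w$. Its error is $O(N^{-2})$.
- **Pooling.** The Kaczmarz recursion [12] depends on the order of the examples, stores $n$ numbers and converges exponentially.
- **Continuity at the origin.** Dividing the least squares features by $\|x\|^2$ makes one of them redundant, since the trace becomes constant.
- **Regularity of the encoding.** A single feature equal to $(N+1)^{-j}$ on cell $j$ of a fine partition records every cell count.

Two questions remain open. One is whether the linear trade-off of Theorem 4.1 holds for all regular features. The other is whether (2.1) is sharp when $m>1$ and $r<mn$.

## 6. Appendix

### 6.1 Tools

**Lemma 6.1.** *Let $H$ be a $j$-dimensional space of measurable functions on $\mathbb R^n$, modulo equality almost everywhere. Then the products $x_lh$, for $1\le l\le n$ and $h\in H$, span a space of dimension at least $nj-j(j-1)/2$.*

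**Lemma 6.2.** *Let $g$ be a Lipschitz map on an open ball $U$ with $\operatorname{rank}Dg\le k$ almost everywhere. Let $\omega$ be the wedge product of the differentials of $k$ of its components, and let $I$ be a set of $k+1$ coordinates. For every bounded Borel $\Psi$ and every Lipschitz $\chi$ compactly supported in $U$, both complex valued,*
$$\int_U\Psi(g)\,[\omega\wedge d\chi]_I=0.$$

**Lemma 6.3.** *Let $f:\mathbb R^n\to\mathbb R^d$ be locally Lipschitz and let $x$ be standard normal. Suppose $f(x)$ has all moments and an invertible covariance. Then the normalized centered sums of independent copies of $f(x)$ converge to their Gaussian limit in total variation.*

**Lemma 6.4.** *Let $n\ge2$. If $\Lambda$-regular maps $\psi_j$ tend to zero locally uniformly, then the derivatives of $W\mapsto\mathbb E_x[\psi_j(x,Wx)]$ tend to zero in $L^2(\Omega)$.*

### 6.2 Proofs

**Proof of Lemma 6.1.** Nonzero polynomials vanish only on null sets, so the measurable functions form a vector space over the field of rational functions. Choose a basis $b_1,\dots,b_t$ of the span of $H$ over this field. After clearing a common denominator, every element of $H$ has polynomial coordinates in this basis.

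Order the monomials $x^\gamma b_i$ first by $i$ and then lexicographically. Multiplication by $x_l$ preserves this order. Gaussian elimination gives a real basis of $H$ with $j$ distinct leading monomials.

Each of these has $n$ multiples by a single variable. Two distinct monomials share at most one such multiple, namely their least common multiple. So the products $x_lh$ have at least $nj-\binom j2$ distinct leading monomials, and elements with distinct leading monomials are linearly independent. ∎

**Proof of Lemma 6.2.** For compactly supported Lipschitz $f$, we have $\int[\omega\wedge df]_I=0$. This is Stokes' theorem when $f$ and $g$ are smooth. The general case follows by mollification, since the derivatives converge boundedly almost everywhere.

For smooth $\Psi$ take $f=\Psi(g)\chi$. The rank assumption gives $\omega\wedge dg_a=0$ for every component $g_a$, so $\omega\wedge df=\Psi(g)\,\omega\wedge d\chi$. Thus the image under $g$ of the finite complex measure with density $[\omega\wedge d\chi]_I$ annihilates all smooth functions. It is therefore zero, which proves the claim for Borel $\Psi$. ∎

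**Proof of Lemma 6.3.** We use Prokhorov's theorem in $\mathbb R^d$ (see [20, §19] and [21]). For i.i.d. vectors with all moments and invertible covariance, it states that the central limit theorem holds in total variation if the law of some finite sum has a nonzero absolutely continuous component.

If $u^TDf=0$ almost everywhere, then $u^Tf$ is constant, so $u=0$. Hence any given proper subspace fails to contain the range of $Df(x)$ with positive probability. By induction, the derivative of $(x_1,\dots,x_d)\mapsto\sum_if(x_i)$ has rank $d$ on a set of positive probability. By the coarea formula, the image of the Gaussian measure restricted to that set is absolutely continuous. ∎

**Proof of Lemma 6.4.** For almost every $W$, an entry of the derivative equals $\mathbb E_x[x_l\,q_j(x,Wx)]$, where $q_j$ is a partial derivative of a component of $\psi_j$. The $q_j$ tend to zero as distributions, and the functions $\bar q_j(v)\triangleq e^{-\Lambda\|v\|}q_j(v)$ are uniformly bounded. So $\bar q_j\to0$ weak-* in $L^\infty$.

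Let $x'$ be an independent copy of $x$. Since $n\ge2$, the map $W\mapsto(Wx,Wx')$ is almost surely onto. Hence $(v,v')=((x,Wx),(x',Wx'))$ has a Lebesgue density, and it has all exponential moments. The mean square of the entry over $W$ is therefore
$$\iint\bar q_j(v)\,\bar q_j(v')\,k(v,v')\,dv\,dv'$$
for a fixed $k\in L^1$. This tends to zero when $k$ is a finite sum of products of integrable functions, and such sums are dense in $L^1$. ∎
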